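\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lf}{\mathcal{L}_f}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newcommand{\xc}[1]{\smallskip\noindent{\em #1}}

\title{Inverse Problem for Super-linearization with Multiple Observables:
Nondegenerate Matrices and Undecidability of Minimal Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
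\maketitle

\begin{abstract}
The inverse problem for super-linearization asks for all polynomial systems in $\R^n$ that become a prescribed linear system $\dot z=Mz$ once $m$ polynomial observables are adjoined. Yin and Chen solved it for $m=1$ when the leading principal submatrix is diagonalizable. We solve it for every $m$, without diagonalizability, under a nondegeneracy condition on $M$. The condition is generic, and it always holds for $m=1$. It also holds whenever the block $b$ that couples the observables to the state has rank one and the linear system is observable from the state. We then ask whether a given rational matrix $M$ is a minimal super-linearization of some polynomial system. We prove that this question is decidable for $\rank b\le 1$ and undecidable for $\rank b\le 2$.
\end{abstract}

\section{Introduction}

A super-linearization turns a nonlinear system into a linear one by adjoining finitely many functions of the state~\cite{visible,minimum}. It is an exact, finite-dimensional counterpart of the Koopman and Carleman embeddings. Most of the theory starts from the nonlinear system. Yin and Chen~\cite{YC} recently proposed to start from the linear one and to determine the nonlinear systems that lift to it. They treated one observable and a diagonalizable leading submatrix, and named the removal of these two restrictions as future work. This paper removes the second restriction entirely and the first under a generic condition. It also exhibits an algorithmic obstruction to a solution for all matrices.

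\subsection{Problem Formulation}

We use the notation of~\cite{YC}. Let $n,m\geq1$ and
$$
M=\begin{bmatrix}A&b\\ c^\top&d\end{bmatrix},\qquad
A\in\R^{n\times n},\quad b,c\in\R^{n\times m},\quad d\in\R^{m\times m}.
$$
Put $\Pi:=[I_n\ \ 0]$, and $\hat p(x):=(x,p(x))$ for a map $p:\R^n\to\R^m$. The pair $(M,p)$ is a {\bf super-linearization} of $\dot x=f(x)$ if every solution satisfies $x(t)=\Pi e^{tM}\hat p(x(0))$. It is {\bf strong} if $\hat p(x(t))=e^{tM}\hat p(x(0))$. The latter holds exactly when $f(x)=Ax+bp(x)$ and
\begin{equation}\label{eq:inv}
\frac{\partial p(x)}{\partial x}\,\bigl(Ax+bp(x)\bigr)=c^\top x+dp(x).
\end{equation}
A solution $p$ of~\eqref{eq:inv} is {\bf compatible} with $M$, and its entries are the {\bf observables}.

\begin{Problem}[\cite{YC}]\label{prob}
Describe the set of polynomial maps that are compatible with a given $M$.
\end{Problem}

A compatible map may contain superfluous observables. Let $\mathcal O_f$ be the span of the iterated Lie derivatives $\Lf^jx_i$, $j\geq0$. Every super-linearization satisfies $\Lf^jx=\Pi M^j\hat p(x)$, so $n+m\geq\dim\mathcal O_f$. Conversely, if $\mathcal O_f$ is finite-dimensional, then any basis of it that extends $x_1,\dots,x_n$ gives a strong super-linearization (compare~\cite{minimum}).

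\begin{Definition}
A strong super-linearization $(M,p)$ of $f$ is {\bf minimal} if $n+m=\dim\mathcal O_f$. The partitioned matrix $M$ is {\bf minimally realizable} if $(M,p)$ is minimal for some compatible polynomial map $p$.
\end{Definition}

The pair $(\Pi,M)$ is observable if and only if $(b,d)$ is, since both conditions say that $M$ has no eigenvector in $\ker\Pi$. The formula for $\Lf^jx$ therefore gives
\begin{equation}\label{eq:min}
(M,p)\text{ is minimal}\iff
\begin{cases}(b,d)\text{ is observable, and}\\
\text{the entries of $\hat p$ are linearly independent over $\R$.}\end{cases}
\end{equation}

\subsection{Motivating Examples}

In the setting of~\cite{YC}, the nonlinear part of $p$ is a combination of monomials in the uncontrollable eigen-coordinates of $(A,b)$. This description can fail in two ways.

\begin{Example}[Jordan blocks]
Take $n=4$, $m=1$, and the linear system
$$\dot x_1=0,\quad \dot x_2=x_1,\quad \dot x_3=x_2,\quad \dot x_4=w,\quad \dot w=0.$$
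The polynomial $p=x_2^2-2x_1x_3$ is compatible. It is not a function of the eigen-coordinates $x_1,x_4$ of $A$.
\end{Example}

\begin{Example}[Two observables]\label{ex:quasi}
Take $n=m=2$, $b=I_2$, and $A=c=d=0$. Then~\eqref{eq:inv} reads $\frac{\partial p}{\partial x}p=0$, the equation of quasi-translations~\cite{debondt}. The nonlinear map $p=(x_2^2,0)$ solves it, although $(A,b)$ is controllable. Thus, for $m\geq2$, the nonlinear part may involve controllable coordinates.
\end{Example}

\subsection{Literature Review}

The closest work is~\cite{YC}, whose main theorem is the case of Theorem~\ref{thm:main} with $m=1$ and $A$ diagonalizable. We take from it the decomposition of $p$ and the description of the nonlinear part by generators.

On the forward problem, Belabbas~\cite{visible} calls an observable visible if it appears in $f$, and shows that the number of visible observables can be reduced to $\rank b$. In~\cite{canonical} he proves a triangular canonical form for systems with one visible observable. He assumes that the super-linearization is balanced, meaning that no other observable has a larger degree. Systems in that form are super-linearizable by~\cite{sufficient}, and monomial observables are treated in~\cite{monomial}. Corollary~\ref{cor} removes the balance assumption for systems without inputs.

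The proofs in~\cite{YC,canonical} compare terms of highest degree. We instead follow the tangent spaces of the graph of $p$ in complex time. They move by the classical Riccati flow on a Grassmannian~\cite{shayman}. Our nondegeneracy condition plays a role similar to the one in the geometric theory of pole placement~\cite{BB}. The finite generation statement that we need (Lemma~\ref{lem:gen}) is not new: it follows from Weitzenb\"ock's theorem~\cite{weitz} and is familiar in normal form theory~\cite{murdock}.

The undecidability proof starts from Hilbert's tenth problem~\cite{davis}. Its first step uses the Pell equation method of Denef~\cite{denef}, with a nonconstant parameter as in Pheidas and Zahidi~\cite{PZ}.

\medskip
\noindent\textbf{Notations.}
The complexification of a real subspace $U$ is $U_\C$. For a polynomial $X$ in one variable $y$, we write $X_l$ for the coefficient of $y^l$ and call $\{l:X_l\neq0\}$ its support. A polynomial automorphism is a polynomial map with a polynomial inverse.

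\section{Main Results}

Let $\mathcal C(A,b):=[b\ \ Ab\ \cdots\ A^{n-1}b]$, and put
$$U:=\col\mathcal C(A,b)\subseteq\R^n,\qquad r:=\dim U,\qquad q:=n-r.$$
Choose $Q\in\R^{q\times n}$ with $\ker Q=U$. Then $Qb=0$, and $QA=\Lambda Q$ for a unique $\Lambda\in\R^{q\times q}$. Define
$$V:=U_\C\times\C^m,\qquad W:=\{0\}\times\C^m\subseteq V.$$
The space $V$ is $M$-invariant. Let $\chi$ be the characteristic polynomial of $M|_V$, and let $\mathcal D$ be the set of its real monic divisors of degree $r$. This set has at most $\binom{r+m}{m}$ elements.

\begin{Definition}
The matrix $M$ is {\bf nondegenerate} if $w,Mw,\dots,M^rw$ are linearly independent for every nonzero $w\in W$.
\end{Definition}

\begin{Lemma}\label{lem:sub}
The matrix $M$ is nondegenerate if and only if $T\cap W=0$ for every $r$-dimensional $M$-invariant subspace $T\subseteq V$. In that case, for each $\pi\in\mathcal D$, the space $V\cap\ker\pi(M)$ is the complexified graph of a linear map $L_\pi:U\to\R^m$. These are all the linear maps $U\to\R^m$ with an $M$-invariant graph.
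\end{Lemma}

\begin{proof}
The vectors $w,\dots,M^rw$ are dependent exactly when $w$ lies in an invariant subspace of $V$ of dimension at most $r$. Over $\C$, such a subspace extends to an invariant subspace of dimension $r$. This proves the first claim.

Let $M$ be nondegenerate and $\pi\in\mathcal D$. Then $\pi(M)$ is injective on $W$, so $T_\pi:=V\cap\ker\pi(M)$ has dimension at most $r$. The space $T_\pi$ contains every invariant subspace of $V$ with characteristic polynomial $\pi$. Such a subspace exists, as one sees by triangularizing $M|_V$ with the roots of $\pi$ first. Hence it is unique and equals $T_\pi$. It is a complement of $W$ and is stable under conjugation, so it is the graph of a real map. Conversely, the characteristic polynomial of a real invariant graph over $U$ belongs to $\mathcal D$.
\end{proof}

For $\pi\in\mathcal D$, set $K_\pi:=d-L_\pi b$. The next lemma supplies the generators for the nonlinear part. It is proved in Appendix~\ref{app:gen}.

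\begin{Lemma}\label{lem:gen}
Let $K\in\R^{m\times m}$. There are homogeneous polynomials $\eta_1,\dots,\eta_I:\R^q\to\R$ of positive degree, and homogeneous polynomial maps $\kappa_1,\dots,\kappa_J:\R^q\to\R^m$ of degree at least two, with the following property. A polynomial map $\hat h$ without affine terms satisfies
\begin{equation}\label{eq:hom}
\frac{\partial\hat h(y)}{\partial y}\Lambda y=K\hat h(y)
\end{equation}
if and only if $\hat h=\sum_j\kappa_jF_j(\eta_1,\dots,\eta_I)$ for some real polynomials $F_j$. If $\Lambda$ and $K$ have algebraic entries, then the $\eta_i$ and $\kappa_j$ are computable.
\end{Lemma}

Either list may be empty, and both are empty when $q=0$. We can now answer Problem~\ref{prob} for nondegenerate matrices.

\begin{Theorem}\label{thm:main}
Let $m\geq1$ be arbitrary and let $M$ be nondegenerate. Write a polynomial map $p:\R^n\to\R^m$ as
$$p(x)=e+Lx+h(x),$$
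where $h$ has no affine terms. Then $p$ is compatible with $M$ if and only if both items below hold for some $\pi\in\mathcal D$.
\begin{enumerate}
\item The pair $(e,L)$ solves the linear equations
\begin{equation}\label{eq:affine}
K_\pi e=0,\qquad Lb=d-K_\pi,\qquad LA-K_\pi L=c^\top.
\end{equation}
\item With the generators of Lemma~\ref{lem:gen} for $K=K_\pi$, there are real polynomials $F_j$ such that
\begin{equation}\label{eq:h}
h(x)=\sum_{j=1}^J\kappa_j(y)\,F_j\bigl(\eta_1(y),\dots,\eta_I(y)\bigr),\qquad y=Qx.
\end{equation}
\end{enumerate}
In particular, the compatible polynomial maps form a union of at most $\binom{r+m}{m}$ affine spaces.
\end{Theorem}

The next two propositions describe the scope of the hypothesis. Their proofs are in Appendix~\ref{app:scope}.

\begin{proposition}\label{prop:scope}
The matrix $M$ is nondegenerate in each of the following cases:
\begin{enumerate}
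\item $m=1$.
\item $\rank b=1$ and $(b,d)$ is observable.
\item The matrix of $M|_V$, in a basis of $U$ followed by a basis of $\R^m$, lies outside a proper algebraic set that depends only on $r$ and $m$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:sharp}
Suppose that $(A,b)$ is controllable, that $M$ has only real eigenvalues, and that some linear map is compatible with $M$. If $M$ is degenerate, then there is $\mu\in\R$ such that the matrix $\diag(\mu,M)$, with state $(x_0,x)$, has a compatible quadratic map whose nonlinear part is not a function of the uncontrollable coordinate $x_0$.
\end{proposition}

Adjoining $x_0$ does not change $M|_V$. So, under the assumptions of Proposition~\ref{prop:sharp}, no weaker condition on $M|_V$ yields the conclusion of Theorem~\ref{thm:main}.

Theorem~\ref{thm:main} also settles the forward problem for one visible observable.

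\begin{Corollary}\label{cor}
Let $f(x)=Ax+g\varphi(x)$, where $0\neq g\in\R^n$ and $\varphi$ is a scalar polynomial. Let $Q$ have full row rank and kernel $\col\mathcal C(A,g)$. Then $f$ has a super-linearization if and only if $\varphi(x)=\ell^\top x+\hat\varphi(Qx)$ for some $\ell\in\R^n$ and some polynomial $\hat\varphi$.
\end{Corollary}

\begin{proof}
If $\varphi$ has this form, then the $x_i$ and the polynomials in $Qx$ of degree at most $\deg\hat\varphi$ span an $\Lf$-invariant space of finite dimension. Conversely, suppose that $\dim\mathcal O_f<\infty$ and that $\varphi$ is not linear. Extend $x_1,\dots,x_n,\varphi$ to a basis of $\mathcal O_f$. This gives a minimal pair $(M,p)$ with leading block $A$, $p_1=\varphi$, and $b=[g\ 0\ \cdots\ 0]$. By~\eqref{eq:min} and Proposition~\ref{prop:scope}, $M$ is nondegenerate. Theorem~\ref{thm:main} gives the form of $\varphi$.
\end{proof}

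Our second theorem shows that the situation changes when $b$ has rank two.

\begin{Theorem}\label{thm:dec}
Consider partitioned matrices $M$ with rational entries.
\begin{enumerate}
\item There is an algorithm that decides minimal realizability for all nondegenerate $M$ and for all $M$ with $\rank b\leq1$.
\item There is a fixed $n$ for which no algorithm decides minimal realizability for the matrices with $\rank b\leq2$ and $m$ arbitrary. This remains true if $M$ and $A$ are required to be diagonalizable.
\end{enumerate}
\end{Theorem}

\begin{Remark}
If $(b,d)$ is not observable, a linear change of the observables gives $b=[b_1\ \ 0]$ and makes $d$ block lower triangular, with $(b_1,d_{11})$ observable. The first group of observables determines $f$ and is compatible with the corresponding submatrix of $M$. For $\rank b=1$, Theorem~\ref{thm:main} describes this group. The other observables then solve an equation that is linear in them. We do not claim a description of those by generators.
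\end{Remark}

\begin{Example}
Let $x=(u_1,u_2,y_1,\dots,y_4)$ and $m=2$, and let $M$ be the matrix of
\begin{gather*}
\dot u_1=w_1,\quad \dot u_2=w_2,\quad \dot w_1=w_2,\quad \dot w_2=u_1,\\
\dot y_1=y_1,\quad \dot y_2=y_1+y_2,\quad \dot y_3=-y_3,\quad \dot y_4=y_3-y_4 .
\end{gather*}
Here $\rank b=r=2$, and $A$ is not diagonalizable. In the coordinates $(u,w)$ of $V$, the matrix $M$ sends $(0,0,\alpha,\beta)$ to $(\alpha,\beta,\beta,0)$ and then to $(\beta,0,0,\alpha)$. These three vectors are independent unless $\alpha=\beta=0$, so $M$ is nondegenerate. Since $\chi=t^4-t$, there are two divisors to consider.

For $\pi=t^2-t$, we find $L_\pi u=(u_1,u_1)$. The eigenvalues of $K_\pi$ are not real, and the only compatible map is $p=(u_1,u_1)$.

For $\pi=t^2+t+1$, we find $L_\pi u=(u_2,-u_1-u_2)$ and $K_\pi=\bigl[\begin{smallmatrix}0&0\\1&1\end{smallmatrix}\bigr]$. The first integrals of the nilpotent part of $\Lambda$ are generated by $y_1$, $y_3$, and $y_1y_4-y_2y_3$, whose eigenvalues are $1$, $-1$, and $0$. The compatible maps are therefore
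$$p=\bigl(u_2+F_1,\ -u_1-u_2-F_1+y_1F_2\bigr),$$
where $F_1,F_2$ are arbitrary polynomials in $y_1y_3$ and $y_1y_4-y_2y_3$.
\end{Example}

\section{Proof of Theorem~\ref{thm:main}}

The proof has two steps.
\begin{enumerate}
\item We show that the derivative of a compatible map along $U$ is constant.
\item We use this to split~\eqref{eq:inv} into separate equations for $e$, $L$, and $h$.
\end{enumerate}

\subsection{Step 1: The derivative along the controllable subspace}

\begin{proposition}\label{prop:rigid}
Let $M$ be nondegenerate, and let $p:\C^n\to\C^m$ be an entire solution of~\eqref{eq:inv}. Then the restriction of $\frac{\partial p(x)}{\partial x}$ to $U_\C$ does not depend on $x$.
\end{proposition}

There is nothing to prove for $r=0$, so assume $r\geq1$. The proposition rests on the following finiteness statement.

\begin{Lemma}\label{lem:finite}
Let $M$ be nondegenerate. Only finitely many $r$-dimensional subspaces $T\subseteq V$ satisfy
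\begin{equation}\label{eq:trans}
(e^{tM}T)\cap W=0\qquad\text{for all }t\in\C.
\end{equation}
\end{Lemma}

\begin{proof}
Identify $V$ with $\C^r\times\C^m$ and put $N:=M|_V$. Let $\mathrm{Gr}$ be the Grassmannian of $r$-dimensional subspaces of $V$. For $T\in\mathrm{Gr}$, take a matrix $X$ whose columns are a basis of $T$, and define
$$\Delta_T(t):=\det\bigl([I_r\ \ 0]\,e^{tN}X\bigr).$$
A change of basis multiplies $\Delta_T$ by a nonzero constant. We have $\Delta_T(t)\neq0$ if and only if $(e^{tN}T)\cap W=0$.

Write $\bigwedge^re^{tN}=e^{tN'}$. Then $\Delta_T(t)$ is a fixed coordinate of $e^{tN'}\zeta$, where $\zeta\in\bigwedge^rV$ is the Pl\"ucker vector of $T$. So $\Delta_T$ is linear in $\zeta$ and is an entire function of exponential type. It is annihilated by the characteristic polynomial of $N'$ evaluated at $d/dt$.

If $T$ satisfies~\eqref{eq:trans}, then $\Delta_T$ has no zeros. Hadamard's factorization theorem gives $\Delta_T(t)=\Delta_T(0)e^{\alpha t}$, and $\alpha$ must be one of the finitely many eigenvalues of $N'$. It thus suffices to show that each set
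$$\mathcal R_\alpha:=\{T\in\mathrm{Gr}:\ \Delta_T(t)=\Delta_T(0)e^{\alpha t}\text{ for all }t\}$$
is finite. Its defining equations are linear in $\zeta$, so it is a projective algebraic set.

We claim that $\mathcal Z:=\{T\in\mathrm{Gr}:\Delta_T\equiv0\}$ is empty. This set is Zariski closed and invariant under every $e^{tN}$. Hence it is invariant under the Zariski closure of $\{e^{tN}:t\in\C\}$ in $\mathrm{GL}(V)$, which is a connected commutative algebraic group. Borel's fixed point theorem~\cite[Theorem~10.4]{borel} states that a connected solvable linear algebraic group acting on a nonempty projective algebraic set has a fixed point. A fixed point in $\mathcal Z$ would be an $N$-invariant subspace $T$ with $T\cap W\neq0$. Lemma~\ref{lem:sub} excludes this, which proves the claim.

It follows that $\Delta_T(0)\neq0$ for every $T\in\mathcal R_\alpha$. So $\mathcal R_\alpha$ lies in the affine chart $\{T:T\cap W=0\}\cong\C^{m\times r}$. A projective algebraic set contained in an affine space is finite.
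\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Fix $x\in\C^n$, and let $x(t)$ be the local holomorphic solution of $\dot x=Ax+bp(x)$ through $x$. By~\eqref{eq:inv}, $\hat p(x(t))$ solves $\dot z=Mz$. Thus
$$e^{tM}\hat p(x)=\hat p\bigl(\Pi e^{tM}\hat p(x)\bigr)$$
for small $t$. Both sides are entire in $t$, so the identity holds for all $t\in\C$.

Differentiate it with respect to $x$ in a direction $u\in U_\C$. For suitable $x',u'\in\C^n$, we obtain
$$e^{tM}\Bigl(u,\ \tfrac{\partial p}{\partial x}(x)u\Bigr)=\Bigl(u',\ \tfrac{\partial p}{\partial x}(x')u'\Bigr).$$
If the right side lies in $W$, then $u'=0$ and the whole vector vanishes. Hence the graph of $\frac{\partial p}{\partial x}(x)|_{U_\C}$ satisfies~\eqref{eq:trans}. By Lemma~\ref{lem:finite}, the continuous map $x\mapsto\frac{\partial p}{\partial x}(x)|_{U_\C}$ takes finitely many values. It is therefore constant.
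\end{proof}

\begin{Remark}
The proposition fails for maps that are only real analytic. For $\dot x=x+2w$, $\dot w=3w$, we have $U=\R$. The map defined by $p(\xi+\xi^3)=\xi^3$ is real analytic and compatible, but not affine.
\end{Remark}

\subsection{Step 2: Separation of the affine and nonlinear parts}

Let $p=e+Lx+h$ be a compatible polynomial map. Equation~\eqref{eq:inv} extends to $\C^n$, so Proposition~\ref{prop:rigid} applies. Since $\frac{\partial h}{\partial x}(0)=0$, the derivative of $h$ along $U=\ker Q$ vanishes. Hence $h(x)=\hat h(Qx)$ for a polynomial map $\hat h$ without affine terms.

Now take any map $p=e+Lx+\hat h(Qx)$ of this form, and put $K:=d-Lb$ and $y=Qx$. Using $Qb=0$ and $QA=\Lambda Q$, the left side of~\eqref{eq:inv} minus the right side equals
$$-Ke+(LA-KL-c^\top)x+\Bigl(\frac{\partial\hat h(y)}{\partial y}\Lambda y-K\hat h(y)\Bigr).$$
The three summands have degree zero, degree one, and degrees at least two. So $p$ is compatible if and only if $Ke=0$, $LA-KL=c^\top$, and~\eqref{eq:hom} holds. By Lemma~\ref{lem:gen}, conditions~\eqref{eq:affine} and~\eqref{eq:h} are therefore sufficient.

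For necessity, it remains to identify $K$. The equation $LA-KL=c^\top$ reads $L(A+bL)=c^\top+dL$, which says that the graph of $L$ is $M$-invariant. The graph of $L|_U$ is its intersection with $V$, so it is invariant too. Lemma~\ref{lem:sub} gives $L|_U=L_\pi$ for some $\pi\in\mathcal D$. Hence $K=K_\pi$. \qed

\section{Proof of Theorem~\ref{thm:dec}}

We begin with item~1. If $(b,d)$ is not observable, the answer is negative by~\eqref{eq:min}. By Proposition~\ref{prop:scope}, we may thus assume that $(b,d)$ is observable and $M$ is nondegenerate. Choose $Q$ rational. For each $\pi\in\mathcal D$ for which~\eqref{eq:affine} is solvable, compute the generators of Lemma~\ref{lem:gen}. The entries of $\hat p$ are independent exactly when those of $e+\hat h$ are.

If there is no $\eta_i$, then $\hat h$ ranges over the span of the $\kappa_j$. Otherwise, choose exponents $a_j$ such that the maps $\eta_1^{a_j}\kappa_j$ have distinct degrees, and let $\hat h_*$ be their sum. If $v^\top\hat h_*=0$ for some $v\in\R^m$, then $v^\top\kappa_j=0$ for all $j$. So it is enough to test $\hat h=\hat h_*$. In both cases $e+\hat h$ depends on finitely many free real parameters. It remains to check whether some $m\times m$ minor of its coefficient matrix is a nonzero polynomial in those parameters. This proves item~1.

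We prove item~2 in three steps.
\begin{enumerate}
\item We replace an equation over $\Z$ by an equation over $\R[s]$.
\item We express the latter through the support of a product of two polynomials.
\item We construct matrices whose minimal realizations impose that support condition.
\end{enumerate}

\subsection{Step 1: From integers to polynomials}

The following lemma adapts the argument of~\cite{denef,PZ}.

\begin{Lemma}\label{lem:pell}
From $P_0\in\Z[t_1,\dots,t_l]$ one can compute $P\in\Z[z_1,\dots,z_k]$, with $k=10l+1$, such that the following are equivalent:
\begin{enumerate}
\item[(i)] $P_0$ has a zero in $\Z^l$.
\item[(ii)] $P$ has a zero in $\R[s]^k$ with $z_1$ nonconstant.
\item[(iii)] $P$ has a zero in $\R[s]^k$ with $1,z_1,\dots,z_k$ linearly independent over $\R$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $z\in\R[s]$ be nonconstant. The mutually inverse maps
$$(X,Y)\mapsto\bigl(zX\pm(z^2-1)Y,\ zY\pm X\bigr)$$
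preserve the solutions of $X^2-(z^2-1)Y^2=1$ in $\R[s]$. A solution satisfies $(zY+X)(zY-X)=Y^2-1$. If $Y\neq0$, one of the two factors has degree greater than $\deg Y$, so the other is zero or has degree less than $\deg Y$. By descent, every solution is obtained from $(\pm1,0)$ by iterating the two maps. Modulo $z-1$, these maps are $(X,Y)\mapsto(X,Y\pm X)$. So $Y$ is congruent to an integer, and every integer occurs.

Consider the equation $P_0(t)=0$ together with
$$X_i^2-(z_1^2-1)Y_i^2=1,\qquad Y_i=t_i+(z_1-1)D_i,\qquad (1+t_i^2)D_i'=1\qquad(1\le i\le l).$$
The last equation makes $t_i$ constant. For nonconstant $z_1$, the system is therefore solvable in $\R[s]$ exactly when (i) holds. Combine it into one equation by summing squares. Then replace each unknown $v\neq z_1$ by $v'-(v'')^2$, with new unknowns $v',v''$. The result is $P$.

We have (iii)$\Rightarrow$(ii)$\Rightarrow$(i). Given (i), solve the system with $z_1=s$. Put $v''=s^a$ and $v'=v+s^{2a}$, using distinct large odd integers $a$ for the different unknowns. Then $1,z_1,\dots,z_k$ have distinct degrees, which gives (iii).
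\end{proof}

\subsection{Step 2: Encoding an equation by supports}

\begin{Lemma}\label{lem:sparse}
From $R\in\Z[\rho_1,\dots,\rho_k]$ one can compute finite sets $S_B,S_C,E$ of positive integers, with $S_C\cap E=\{k+2,\dots,2k+2\}$, that have the two properties below. Given $Z_a\in\R[s]$ for $a\in S_C$, call $(B,C)$ a solution if $B,C\in\R[s][y]$ have supports exactly $S_B,S_C$ and the support of
\begin{equation}\label{eq:H}
H:=BC+\sum_{a\in S_C}Z_aC_ay^a
\end{equation}
is disjoint from $E$. Write $\rho_i:=Z_{k+1+i}/Z_{k+2+i}$.
\begin{enumerate}
\item If a solution exists, then $Z_{k+2},\dots,Z_{2k+2}$ are nonzero and $R(\rho)=0$.
\item If all $Z_a$ are nonconstant and $R(\rho)=0$, then there is a solution such that $H_a/C_a$ is nonconstant for every $a\in S_C\setminus E$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We may allow coefficients in $\R(s)$. Indeed, substituting $g(s)y$ for $y$ clears denominators and changes neither the supports nor the quotients $H_a/C_a$.

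A \emph{block} is a polynomial in $y$ with prescribed support and unknown nonzero coefficients. Each block has type B or type C. A \emph{constraint} requires one specified coefficient to vanish in the product of two blocks of different types. We first encode $R$ by blocks and constraints, and then assemble $B$ and $C$.

\xc{Two operations.}
Let $i\in\{1,2\}$, and let $l,l+i$ lie in the support of a block $X$. The corresponding \emph{$i$-ratio} is $X_{l+i}/X_l$ for type B and $-X_{l+i}/X_l$ for type C. Let $Y$ be a block of the other type with support $\{0,i\}$. The coefficient of $y^{l+i}$ in $XY$ vanishes exactly when the $i$-ratio of $Y$ equals this $i$-ratio of $X$. By adding one such block, or a chain of two, we can force any two $i$-ratios to be equal without imposing anything else.

From three 1-ratios $r_1,r_2,r_3$ we can also produce a 1-ratio equal to $-r_1r_2/r_3$. Add one block of each type with support $\{0,1,2\}$. Force the 1-ratios of the C-block to be $r_1,r_2$, so that its 2-ratio is $-r_1r_2$. Force the B-block to have the same 2-ratio, and to have first 1-ratio $r_3$. Its second 1-ratio is then $-r_1r_2/r_3$.

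\xc{Encoding of $R$.}
Start with a B-block $B^0=\theta y^{k+1}$ and a C-block $C^0$ with support $\{1,\dots,2k+2\}$. Besides constraints, we impose the equations
\begin{equation}\label{eq:link}
\theta\,C^0_{a-k-1}+Z_aC^0_a=0,\qquad k+2\leq a\leq 2k+2 .
\end{equation}
They imply that these $Z_a$ are nonzero. Force the first $k$ of the 1-ratios of $C^0$ to have a common value $\omega$. By~\eqref{eq:link}, the last $k$ are $\omega\rho_1,\dots,\omega\rho_k$. The second operation now produces the ratio $-\omega$, and then the ratios $\omega/\rho_i$.

Write $R=\mu_0+\dots+\mu_D$, where each $\mu_l$ is a monomial up to sign and each quotient $\mu_{l+1}/\mu_l$ is one of $1,-1,\rho_i,1/\rho_i$. To obtain such an expression, list the signed monomials of $R$ with repetition. Then join consecutive ones by a path of monomials, inserting a cancelling pair for each monomial on the path.

Add a B-block $B^*$ and a C-block $C^*$, both with support $\{0,\dots,D\}$. Force the 1-ratios of $B^*$ to be $\omega\mu_{l+1}/\mu_l$, and those of $C^*$ to be $-\omega$. The coefficient of $y^D$ in $B^*C^*$ is then $B_0^*C_0^*\omega^DR(\rho)/\mu_0$. The last constraint is that it vanishes.

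Thus~\eqref{eq:link} and the constraints imply $R(\rho)=0$. Conversely, suppose that the $Z_a$ are nonzero and $R(\rho)=0$. Take $\omega=1$ and any real $\theta\neq0$, and give each block other than $B^0$ the lowest coefficient $1$. The construction determines all other coefficients. They are nonzero and satisfy every requirement. Only $B^0$ and $C^0$ depend on $\theta$.

\xc{Assembly.}
Number the blocks other than $B^0,C^0$ by $j=1,2,\dots$. Choose an integer $N$ larger than twice the degree of every block, and multiply block $j$ by $y^{N^j}$. Let $B$ and $C$ be the sums of all blocks of the respective types, and let $S_B,S_C$ be their supports.

Write the exponent of a term in a product of two blocks in base $N$. Its last digit gives the position within the product, and the other digits identify the two blocks. So different products do not overlap. The terms $Z_aC_ay^a$ of a C-block can overlap only the product of that block with $B^0$, and no constraint involves $B^0$. Each constraint therefore says that one coefficient of $H$, at an exponent outside $S_C$, is zero. Let $E$ consist of these exponents and of $k+2,\dots,2k+2$, which account for~\eqref{eq:link}. This proves item~1 and the existence claim in item~2.

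Finally, let $a\in S_C\setminus E$. Then $H_a/C_a=Z_a+\theta C_{a-k-1}/C_a$. The quotient $C_{a-k-1}/C_a$ is zero for $a\leq k+1$, and it is independent of $\theta$ in the other blocks. Since $Z_a$ is nonconstant, at most one real $\theta$ makes $H_a/C_a$ constant. We choose $\theta$ outside these finitely many values.
\end{proof}

\subsection{Step 3: Construction of the matrices}

Fix $P$ as in Lemma~\ref{lem:pell}, and put $n:=k+3$. Let $\nu_j:=(j+1)/(k+2)$ for $0\leq j\leq k$. Let $\ell_1,\dots,\ell_k$ be the Lagrange polynomials of the nodes $\nu_1,\dots,\nu_k$. With $v(t):=(1,t,\dots,t^{k-1})^\top$, we have
\begin{equation}\label{eq:lagr}
v(t)=\sum_{j=1}^k\ell_j(t)\,v(\nu_j).
\end{equation}
For an integer $a\geq1$, put $\gamma_a:=1/\ell_1(\nu_0+a)$. Let $\epsilon_a:=1$ if $a=k+2$, and $\epsilon_a:=0$ otherwise. Define
$$Z_a:=\gamma_a\Bigl(\epsilon_a+\sum_{j=1}^k\ell_j(\nu_0+a)\,z_j\Bigr).$$
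The coefficient of $z_1$ in each $Z_a$ is $1$.

The matrix of values of $\ell_1,\dots,\ell_k$ at $k$ distinct points is invertible. Hence $Z_{k+2},\dots,Z_{2k+2}$ form a basis of the affine functions of $z$. So $P=\tilde P(Z_{k+2},\dots,Z_{2k+2})$ for a homogeneous polynomial $\tilde P$ with rational coefficients. Let $R$ be obtained from $\tilde P(\rho_1\cdots\rho_k,\ \rho_2\cdots\rho_k,\ \dots,\ \rho_k,\ 1)$ by clearing denominators. Whenever $Z_{k+2},\dots,Z_{2k+2}$ are nonzero,
\begin{equation}\label{eq:PR}
P(z)=0\iff R(\rho)=0 .
\end{equation}

Take $S_B,S_C,E$ from Lemma~\ref{lem:sparse}, and let $S$ be any subset of $\bigl((S_B+S_C)\cup S_C\bigr)\setminus E$. Consider the map from $\R^n$ to $\R^n$ given by
$$
\Psi(s,y,u_0,\dots,u_k):=\begin{bmatrix}
s\\ \phi\,y\\[2pt]
\bigl(\phi_0+\sigma-\sum_a\epsilon_a\gamma_aC_ay^a\bigr)u_0+Bu_1+\sum_{j=1}^kz_ju_j\\[4pt]
\sum_a\gamma_aC_ay^au_0\,v(\nu_0+a)+\sum_{j=1}^k\phi_ju_j\,v(\nu_j)
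\end{bmatrix},
$$
where $a$ runs over $S_C$, $B=\sum_{g\in S_B}B_gy^g$, and $\sigma=\sum_{i\in S}\sigma_iy^i$. The coefficients $\phi,\phi_j,z_j,B_g,C_a,\sigma_i$ are unknown elements of $\R[s]$. Listing them as $\psi_\tau$, we have
$$\Psi=\Bigl(s,\ \sum_\tau\psi_\tau\xi_\tau v_\tau\Bigr),$$
with fixed monomials $\xi_\tau$ in $(y,u)$ and fixed nonzero vectors $v_\tau\in\mathbb Q^{n-1}$. Call the $n-1$ indices belonging to $\phi,\phi_0,\dots,\phi_k$ \emph{basic}. Their vectors form a basis. Only the pairs $(\phi_j,z_j)$ and $(C_a,\sigma_a)$ share a monomial, and the two vectors in each pair are independent.

A choice of coefficients is \emph{admissible} if $\Psi$ is a polynomial automorphism and the polynomials $\psi_\tau\xi_\tau$ are linearly independent over $\R$.

\begin{Lemma}\label{lem:adm}
An admissible choice exists for some $S$ if and only if $P_0$ has an integer zero.
\end{Lemma}

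\begin{proof}
Express the last $k$ components of $\Psi$ in the basis $v(\nu_1),\dots,v(\nu_k)$. By~\eqref{eq:lagr}, $\Psi$ becomes $(s,\phi y,Gu)$, where
$$
G=\begin{bmatrix}
\phi_0+\sigma-\sum_a\epsilon_a\gamma_aC_ay^a&(z_1+B,\ z_2,\ \dots,\ z_k)\\[3pt]
\bigl(\sum_a\gamma_a\ell_j(\nu_0+a)C_ay^a\bigr)_{j=1}^k&\diag(\phi_1,\dots,\phi_k)
\end{bmatrix}.
$$
If all $\phi_j$ equal $1$, the Schur complement formula gives $\det G=1+\sigma-H$, with $H$ as in~\eqref{eq:H}.

Suppose that the choice is admissible. The Jacobian determinant $\phi\det G$ is then a nonzero constant. At $y=0$ it equals $\phi\phi_0\cdots\phi_k$, so each of these factors is a nonzero constant. After rescaling $y$ and the $u_j$, they all equal $1$. Then $\det G=1$, so $H=\sigma$ has support disjoint from $E$. Linear independence implies that all coefficients are nonzero and that $z_1$ is nonconstant. Lemma~\ref{lem:sparse} and~\eqref{eq:PR} give $P(z)=0$. By Lemma~\ref{lem:pell}, $P_0$ has an integer zero.

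Conversely, take $z$ as in Lemma~\ref{lem:pell}(iii). All $Z_a$ are nonconstant and $R(\rho)=0$. Take $B,C$ from item~2 of Lemma~\ref{lem:sparse}. Set $\phi=\phi_j=1$ and $\sigma=H$, and let $S$ be the support of $H$. Then $\det G=1$, so $\Psi$ is a polynomial automorphism. All coefficients are nonzero, and the quotients $z_j/\phi_j$ and $\sigma_a/C_a$ are nonconstant. Hence the choice is admissible.
\end{proof}

Let $\Gamma:=2+\max(S_B+S_C)$. Give $y$ the weight $1$ and $u_j$ the weight $\Gamma+\nu_j$, and call these the basic weights. The weight $\lambda_\tau$ of $\xi_\tau$ is less than $2\Gamma$. A monomial of weight less than $2\Gamma$ has the form $y^a$ or $y^au_j$, so it is determined by its weight.

Let $M_S$ be the matrix of the diagonal system $\dot s=0$, $\dot\zeta_\tau=\lambda_\tau\zeta_\tau$ in the coordinates
\begin{equation}\label{eq:coord}
x=\Bigl(s,\ \sum_\tau\zeta_\tau v_\tau\Bigr),\qquad w=(\zeta_\tau)_{\tau\text{ not basic}}.
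\end{equation}
This matrix is rational and diagonalizable. Its block $A$ is diagonalizable because $\{w=0\}$ is invariant. We have $\dot x_1=0$, $\dot x_2=x_2$, and $\dot x_i=\Gamma x_i+x_{i+1}$ for $4\leq i<n$. So only rows $3$ and $n$ of $b$ can be nonzero, and $\rank b\leq2$. Vectors $v_\tau$ with equal $\lambda_\tau$ are independent, so no eigenvector lies in $\{x=0\}$. Thus $(b,d)$ is observable.

\begin{Lemma}\label{lem:real}
The matrix $M_S$ is minimally realizable if and only if an admissible choice exists for $S$.
\end{Lemma}

\begin{proof}
Take an admissible choice. The map $(s,y,u)\mapsto(s,(\psi_\tau\xi_\tau)_\tau)$ sends solutions of
$$\dot s=0,\qquad \dot y=y,\qquad \dot u_j=(\Gamma+\nu_j)u_j$$
to solutions of the diagonal system. Its $x$-component is the automorphism $\Psi$. So its image is the graph of a polynomial map $p$, and this graph is invariant. Hence $p$ is compatible, and $(M_S,p)$ is minimal by~\eqref{eq:min}.

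Conversely, let $(M_S,p)$ be minimal. Substituting $w=p(x)$ turns $s=x_1$ and the $\zeta_\tau$ into elements of $\mathcal P:=\R[x]$. They are linearly independent eigenfunctions of $\Lf$, and they generate $\mathcal P$ by~\eqref{eq:coord}. Thus $\mathcal P=\bigoplus_\lambda\mathcal P_\lambda$ is graded by the eigenvalues of $\Lf$, which are sums of basic weights. We have $\mathcal P_0=\R[s]$. Each $\mathcal P_\lambda$ is a finitely generated torsion-free $\R[s]$-module, and hence is free.

Put $\mathcal I:=\bigoplus_{\lambda>0}\mathcal P_\lambda$. For a maximal ideal $\mathfrak n$ of $\R[s]$, the ideal $\mathfrak m:=\mathfrak n+\mathcal I$ is maximal in $\mathcal P$, and
$$\mathfrak m/\mathfrak m^2=\mathfrak n/\mathfrak n^2\ \oplus\ \mathcal I/(\mathcal I^2+\mathfrak n\mathcal I).$$
Since $\mathcal P$ is a polynomial ring in $n$ variables, the left side has dimension $n$ over $\R[s]/\mathfrak n$. So the last summand has dimension $n-1$.

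No basic weight $\lambda$ is a sum of two or more basic weights. Each therefore contributes $\rank\mathcal P_\lambda\geq1$ to that dimension. As there are $n-1$ basic weights, these ranks all equal one. Moreover, every other graded piece of $\mathcal I/\mathcal I^2$ vanishes modulo every $\mathfrak n$. Being finitely generated over $\R[s]$, these pieces are zero.

Choose generators $y,u_0,\dots,u_k$ of the $n-1$ modules of basic weight. They generate $\mathcal I/\mathcal I^2$, so induction on the weight gives $\mathcal P=\R[s,y,u_0,\dots,u_k]$. These $n$ generators are algebraically independent, and $x\mapsto(s,y,u)$ is a polynomial automorphism. The only monomial in $(y,u)$ of weight $\lambda_\tau$ is $\xi_\tau$. Hence $\zeta_\tau=\psi_\tau\xi_\tau$ for some $\psi_\tau\in\R[s]$. By~\eqref{eq:coord}, the inverse automorphism is $\Psi$. The $\zeta_\tau$ are independent, so this choice is admissible.
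\end{proof}

By Lemmas~\ref{lem:adm} and~\ref{lem:real}, $P_0$ has an integer zero if and only if one of the finitely many computable matrices $M_S$ is minimally realizable. By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{davis}, there is a fixed $l$ for which no algorithm decides whether $P_0\in\Z[t_1,\dots,t_l]$ has an integer zero. Item~2 follows with $n=10l+4$. \qed

\section{Conclusion and Outlook}

We have described all polynomial observables compatible with a nondegenerate matrix. This covers every matrix with one observable, and every observable lift whose block $b$ has rank one. For rank two, no description can be effective enough to decide minimal realizability in all cases.

Two questions remain open. Our reduction uses an unbounded number of observables, so a full classification for $m=2$, including degenerate matrices such as the one in Example~\ref{ex:quasi}, may still be possible. The reduction also relies on minimality, and we do not know whether the mere existence of a compatible polynomial map is decidable.

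\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}

Introduce variables $v\in\C^m$, and let $\delta$ be the derivation of $\C[y,v]$ along the linear vector field $(\Lambda y,-K^\top v)$. Then~\eqref{eq:hom} holds if and only if $\delta(v^\top\hat h(y))=0$. The Jordan decomposition of $\diag(\Lambda,-K^\top)$ gives $\delta=\delta_s+\delta_n$. The two parts commute and preserve the degrees in $y$ and in $v$. On each bihomogeneous component they are semisimple and nilpotent, respectively. Hence $\ker\delta=\ker\delta_s\cap\ker\delta_n$.

Weitzenb\"ock's theorem~\cite{weitz} states that the polynomial first integrals of a nilpotent linear vector field form a finitely generated algebra. The algorithm of~\cite{essen} computes generators of the kernel of a locally nilpotent derivation whenever that kernel is finitely generated. After splitting generators into components, $\ker\delta_n$ is generated by nonconstant bihomogeneous polynomials $g_1,\dots,g_t$ with $\delta_sg_i=\mu_ig_i$.

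Thus $\ker\delta$ is spanned by the monomials $g^\beta$ with $\mu^\top\beta=0$. As in~\cite[Lemma~2]{YC}, every such $\beta$ is a sum of componentwise minimal nonzero solutions, and there are finitely many of those. For algebraic $\mu_i$, the equation $\mu^\top\beta=0$ is equivalent to a rational linear system, so the minimal solutions are computable~\cite{pottier}. Taking real and imaginary parts gives finitely many bihomogeneous generators of $\ker\delta\cap\R[y,v]$.

Let the $\eta_i$ be the generators of degree zero in $v$. Write those of degree one in $v$ as $v^\top\kappa_j'(y)$. The solutions of~\eqref{eq:hom} are then the linear combinations of the homogeneous maps $\eta^\beta\kappa'_j$. Let $\kappa_1,\dots,\kappa_J$ be those of these maps that have $|\beta|\leq2$ and degree at least two. Every $\eta^\beta\kappa_j'$ of degree at least two is one of them times a monomial in $\eta$. \qed

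\section{Proofs of Propositions~\ref{prop:scope} and~\ref{prop:sharp}}\label{app:scope}

\begin{proof}[Proof of Proposition~\ref{prop:scope}]
We start with item~2. Let $g$ span the column space of $b$, and let $w=(0,\omega)\neq0$. By observability there is a least $j$ with $bd^j\omega\neq0$. Then $w':=M^jw=(0,d^j\omega)$, and $\Pi Mw'=\gamma g$ with $\gamma\neq0$. Since $\Pi Mz\in A\Pi z+\C g$ for every $z$, induction gives
$$\Pi M^iw'\in\gamma A^{i-1}g+\operatorname{span}\{g,\dots,A^{i-2}g\},\qquad i\geq1.$$
The vectors $g,\dots,A^{r-1}g$ are independent, and $\Pi w'=0$. So $w',Mw',\dots,M^rw'$ are independent. The smallest invariant subspace containing $w$ thus has dimension greater than $r$, as required.

For item~1, the case $b\neq0$ follows from item~2. If $b=0$, then $r=0$ and the condition is trivial.

For item~3, we may assume $r\geq1$. Consider the pairs $(N,[w])$, with $N$ a square matrix of size $r+m$ and $[w]\in\mathbb P(W)$, for which $w,\dots,N^rw$ are dependent. They form a Zariski closed set. Its projection to the first factor is closed because $\mathbb P(W)$ is projective. By item~2, this projection omits every real tridiagonal matrix whose sub- and superdiagonal entries are nonzero.
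\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $r=n$. Since the spectrum is real, every chain of real invariant subspaces refines to a complete invariant flag. By Lemma~\ref{lem:sub}, some $n$-dimensional invariant subspace contains a nonzero $w\in W$. Its characteristic polynomial $\pi$ is real, so $\pi(M)$ annihilates the real and imaginary parts of $w$. Hence there is a real invariant subspace $T'$ of dimension $n$ with $T'\cap W\neq0$.

Let $T\neq T'$ be a real invariant subspace of dimension $n$. Choose an invariant hyperplane of $T$ that contains $T\cap T'$. Choose also an invariant subspace of $T'$ in which $T\cap T'$ is a hyperplane. Their sum is invariant of dimension $n$, meets $T$ in a hyperplane, and has a larger intersection with $T'$. Start from the graph of a compatible linear map and repeat this step until $T'$ is reached. Along the way we find invariant subspaces $T_1,T_2$ of dimension $n$ with
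$$\dim(T_1\cap T_2)=n-1,\qquad T_1\cap W=0,\qquad 0\neq(0,\omega)\in T_2.$$

Write $T_1$ as the graph of $L$, and put $K:=d-Lb$. Then $T_1\cap T_2$ is the graph of $L$ over a hyperplane $\ker\ell^\top$. Its invariance gives $\ell^\top(A+bL)=\lambda\ell^\top$ for some $\lambda\in\R$. Moreover,
$$M(0,\omega)=(b\omega,Lb\omega)+(0,K\omega)\in T_2=(T_1\cap T_2)\oplus\R(0,\omega).$$
Hence $\ell^\top b\omega=0$ and $K\omega=\alpha\omega$ for some $\alpha\in\R$.

Set $\mu:=\alpha-\lambda$ and $p(x_0,x):=Lx+x_0(\ell^\top x)\,\omega$. Along $\dot x_0=\mu x_0$, $\dot x=Ax+bp$, the function $x_0\ell^\top x$ is an eigenfunction with eigenvalue $\alpha$. Therefore
$$\dot p=L(A+bL)x+x_0(\ell^\top x)(Lb\omega+\alpha\omega)=(c^\top+dL)x+x_0(\ell^\top x)\,d\omega=c^\top x+dp.$$
So $p$ is compatible with $\diag(\mu,M)$, and its nonlinear part depends on $x$.
\end{proof}

\end{document}
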